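# Order-Optimal Network Coding Broadcast to Asynchronous, Heterogeneous In-Order Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When random linear network coding is applied to a whole file of $F$ packets, a receiver whose channel is ON with probability $p$ finishes in about $F/p$ slots, whenever it joins. It must, however, buffer the whole file. We determine the order of the worst-case slowdown relative to $F/p$ when receivers buffer only $K$ packets and deliver the file in order. Receivers join at arbitrary times and have memoryless channels with $p\in[1/\Gamma,1]$. We assume that $\Gamma\le F$, that $K$ is at least logarithmic in $F$, and that delivery times do not depend on the contents of the file.

Let $L=1+\ln\Gamma$. If delivered packets cannot be read again, the optimal slowdown is $\Theta(\min\{L,F/K\})$, and batch scheduling attains it. If they can, it is $\Theta(\min\{\sqrt L,F/K\})$, and the $\sqrt L$ term is attained by a new policy that adds packets of different batches. The lower bounds hold for all scalar linear codes, and for arbitrary codes when $K\le F/L^5$. For large populations they also hold when the sender adapts to the channel states. Thus, for receivers that can read what they have delivered, coding across batches has an unbounded gain over every batch scheduling policy.

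## I. Introduction

The users of a broadcast service seldom tune in together, and their channels may be of very different quality. Ideally, each user should finish as soon as it has heard one file's worth of packets. This is the *digital fountain* of Byers et al. [1]. Random linear network coding (RLNC) over the entire file essentially achieves it, at the cost of a decoding buffer as large as the file.

The usual remedy is to divide the file into batches of $K$ packets and to code within each batch. For $N$ identical receivers that start together, this costs little: the throughput approaches capacity once $K$ grows faster than $\ln N$ ([2], [3]). Skevakis and Lambadaris studied such a system with in-order receivers. They proposed the *Least Received (LR)* batch scheduling policy and found that a coding window much smaller than the file gives a nearly optimal completion time [4]. The optimality of LR among batch scheduling policies is the subject of [5] for two receivers and of [6] for more.

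These studies leave two questions. What does a small buffer cost when the receivers are neither identical nor synchronized? And is scheduling among batches the right way to serve such receivers at all?

We measure a scheme by its *slowdown*, the worst ratio of a receiver's mean completion time to $F/p$, over all arrival times and all $p\in[1/\Gamma,1]$. We assume $\Gamma\le F$ and $K\ge4\ln(2F)+2$, and we write $L=1+\ln\Gamma$. In the model of Section II we will do the following.

a) We *construct a policy with slowdown $O(\sqrt L)$*. It needs no feedback and works over the binary field. It requires that a receiver can read the packets it has already delivered.

b) We *prove that this order is optimal*, and that without access to delivered packets the optimal order is $L$. Both statements hold among all codes, nonlinear ones included, when $K\le F/L^5$. For scalar linear codes we also obtain the optimal order for every larger $K$.

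c) We *extend the lower bounds to senders that know the channel states*, when the population is large. This covers LR.

The square root has a simple origin. A strong receiver that is behind in the file and a weak receiver that is ahead can share their slots at almost no cost. A weak receiver that is behind and a strong one that is ahead cannot. There are $\Theta(L)$ classes of channel quality, and the number of separate streams that they need is the length of a longest monotone sequence among their positions. We show that this length can be kept at order $\sqrt L$, and that no code does better.

To our knowledge this problem has not been solved before. The closest converse is due to Gupta, Guruswami and Singhal [7]. They show that an in-order decoder with space $s$ needs $\Omega(n^2/s)$ coded bits for $n$ message bits under adversarial errors. Our term $F/K$ has the same form, but our channels are memoryless and the difficulty comes from their diversity. Logarithmic costs of serving all arrival times are known for video broadcasting [8]. In-order coding for two users with feedback is studied in [9].

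Several of our tools have precedents. Hiding the data of a strong receiver in a transmission to a weak receiver that already knows it is piggyback coding ([10], [11]). Our way of cancelling slowly varying interference resembles blind interference alignment [12], and our priority rule is rate-monotonic scheduling [13]. The converse uses the monotonicity of entropy per sample that underlies priority encoding [14], and a concavity property of matroid rank due to Dughmi, Roughgarden and Yan [15].

Section II gives the model and the theorems. Section III describes and analyses the policies, Section IV proves the lower bounds, and Section V concludes.

## II. System Model

A base station holds a file of $F$ independent, uniformly distributed packets, each a vector over a finite field. Entropies are measured in packets. In every slot $t\ge1$ it broadcasts one packet $X_t$. This packet is a function of the file and of a random *seed*, which is known to everyone and is independent of the file and the channels. A scheme is *linear* if every $X_t$ is a linear combination of the file packets, with scalar coefficients determined by the seed. For a set $S$ of slots we write $X_S=(X_t)_{t\in S}$.

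A receiver arrives at an arbitrary slot. From then on its channel is ON with probability $p\in[1/\Gamma,1]$, independently across slots and receivers. It obtains $X_t$ when the channel is ON. Between slots it keeps a buffer of at most $K$ packets' worth of bits. It must deliver the file packets in order and without error. We consider two kinds of receivers.

* A *discarding* receiver computes its deliveries and its next buffer contents from its buffer and the arriving packet. The receivers of [4]–[6] are of this kind.
* A *retaining* receiver may also read the packets that it has delivered, as when the file is appended to storage. Its buffer is still its only working memory.

As in [4]–[6], coding coefficients and similar bookkeeping are not charged to the buffer. A receiver may freely use the seed, the clock, its arrival time, its $p$ and its ON/OFF history. The number of packets that it has delivered at any time is determined by this information, and not by the contents of the file.

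Let $T$ be the number of slots from the arrival of a receiver until it has delivered the file. Its slowdown is $p\,\mathbb E[T]/F$. The slowdown $\rho$ of a scheme is the supremum of this quantity over all arrival times and all $p\in[1/\Gamma,1]$. A receiver with $p=1$ needs at least $F$ slots, so $\rho\ge1$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $1\le\Gamma\le F$ and $4\ln(2F)+2\le K\le F$. Put $L=1+\ln\Gamma$ and*
$$\ell=\begin{cases}\sqrt L&\text{for retaining receivers,}\\ L&\text{for discarding receivers.}\end{cases}$$

*(a) Some linear scheme has $\rho\le C\min\{\ell,F/K\}$.*

*(b) Every linear scheme has $\rho\ge c\min\{\ell,F/K\}$.*

*(c) Every scheme has $\rho\ge c\min\{\ell,(F/K)^{1/5}\}$.*

*In particular, the optimal slowdown over all schemes is $\Theta(\ell)$ whenever $K\le F/\ell^5$.*

Policies such as LR observe the channels. We call a scheme *adaptive* if in each slot the base station selects a header from a finite set $\mathcal H$, with $|\mathcal H|\ge2$. The selection may depend on the seed and on the past and current states of all channels, but not on the contents of the file. The packet $X_t$ is a function of the file, the seed and the headers so far. The headers are part of the receivers' free bookkeeping. For a batch scheduling policy the header is the batch index. For an adaptive linear scheme it can be the coefficient vector.

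**Theorem 2.** *Under the assumptions of Theorem 1, there is a population of receivers with fixed arrival times and values $p\in[1/\Gamma,1]$, of size polynomial in $F$ and $\ln|\mathcal H|$, with the following property. Under every adaptive scheme, some receiver has slowdown at least the bound in (c). If the scheme is linear, some receiver has slowdown at least the bound in (b).*

Hence on such a population every batch scheduling policy in the sense of [4]–[6] has slowdown $\Omega(\min\{L,F/K\})$.

## III. The Diagonal Policy

In this section we prove Theorem 1(a). Subsections A and B give slowdown $O(\sqrt L)$ for retaining receivers. Subsection C gives $O(L)$ and $O(F/K)$ for both kinds.

### A. Description of the policy

*Classes and groups.* Let $J=\lfloor\log_8\Gamma\rfloor+1$. A receiver belongs to class $j\in\{1,\dots,J\}$ if $8^{-j}<p\le8^{1-j}$, so a larger index means a weaker channel. Let $m=\lceil\sqrt J\,\rceil$. For $1\le a\le m$, group $a$ consists of the classes $j$ with $(a-1)m<j\le am$.

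*Batches and zones.* Let $k=\lceil4\ln(2F)\rceil$ and $M=4m$. We pad the file with known zero packets and cut it into $M$ consecutive *zones*, each made of $\lceil F/(Mk)\rceil$ batches of $k$ packets.

A zone is transmitted as a sequence of $n$ *symbols*. Each of its batches in turn contributes $12k$ fresh, uniformly random linear combinations of its packets. Zero symbols are then appended so that $8^m$ divides $n$. Thus
$$Mn\le12F+12Mk+M8^m=O(F),\tag{1}$$
because $m=O(\sqrt L)$ and $\Gamma\le F$.

*Lanes.* A *cell* is a pair $(a,z)$ of a group and a zone. All cells with the same value of $z-a$ share a *lane*. There are fewer than $5m$ lanes. Time is divided into *rounds* of $5m$ slots, and each lane owns one slot per round. Within a lane, a weaker group always has a later zone.

*Pointers.* Every class has a pointer, which starts in zone 1 at time zero and visits the zones cyclically. In each round, cell $(a,z)$ serves the strongest class of group $a$ whose pointer is in zone $z$. Any other pointers in that cell wait.

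Class $j$ uses $2\cdot8^j$ rounds of service to send one symbol $u$. The cell outputs $0$ in the first $8^j$ rounds and $u$ in the last $8^j$. The pointer moves to the next zone after
$$\tau_j=2\cdot8^jn$$
rounds of service. An empty cell outputs $0$. **The packet broadcast in a lane is the sum of the outputs of its cells.**

Let $j_0$ be the strongest class of a group. Every $\tau_j$ in the group is a multiple of $\tau_{j_0}$. By induction, all changes of service in the group occur at multiples of $\tau_{j_0}$. Since $8^m$ divides $n$, these times are multiples of $2\cdot8^j$ for every class $j$ of the group. Therefore no symbol is interrupted, and the symbols of class $j$ start at multiples of $2\cdot8^j$ rounds.

### B. Completion time

**Lemma 1.** *The pointer of class $j$ leaves every zone within $2\tau_j$ rounds of entering it.*

*Proof.* Only a class $i<j$ of the same group can make it wait. The rounds in which class $i$ is served form a periodic sequence of zones, with period $M\tau_i$ and with $\tau_i$ rounds per zone. So in any $M\tau_i$ consecutive rounds, class $i$ is served in a given zone at most $\tau_i$ times. During $2\tau_j$ rounds, class $j$ therefore waits in that zone for at most
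$$\sum_i\Big(\frac{2\tau_j}{M}+\tau_i\Big)\le\frac{\tau_j}{2}+\frac{\tau_j}{7}<\tau_j$$
rounds. The remaining rounds suffice for its service. ∎

A full cycle of pointer $j$ thus takes at most $2M\tau_j\cdot5m$ slots. By (1) and $8^j\le8/p$, this is $O(mF/p)$ for every $p$ in class $j$.

Consider a receiver of class $j$ in group $a$ whose next batch lies in zone $z$. It waits until its class sends that batch, and listens to lane $z-a$. During one of its symbols $u$, a packet of this lane is the sum of three terms.

1. The outputs of stronger groups. These are combinations of packets from zones before $z$. The receiver has delivered those packets, so it computes this term and subtracts it.
2. The outputs of weaker groups. The output due to a class $i>j$ changes only at multiples of $8^i$ rounds, and these are multiples of $2\cdot8^j$. Hence this term equals a single unknown packet $v$ throughout the symbol, however many classes contribute to it.
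3. The output of its own cell, which is first $0$ and then $u$.

One reception in each half of the symbol gives $v$ and $v+u$, and therefore $u$. The receiver stores $v$ and at most $k$ combinations of its batch, and $k+1\le K$.

Each half contains an ON slot of the lane with probability at least $1-e^{-p8^j}\ge1-e^{-1}$. Until the batch is decoded, a random combination is innovative with probability at least $1/2$. Given the past, each symbol therefore increases the receiver's rank with probability at least $(1-e^{-1})^2/2>1/6$. By the Chernoff bound, $12k$ symbols fail to give rank $k$ with probability at most $e^{-k/4}\le1/(2F)$. After a failure, the receiver waits for the same batch in the next cycle.

At most $F$ batches contain file packets. Hence, given the past, each complete cycle finishes the download with probability at least $1/2$. Counting the cycle in progress on arrival, $\mathbb E[T]$ is at most three times the maximum cycle length. Thus $\rho=O(m)=O(\sqrt L)$.

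### C. Discarding receivers and large buffers

To obtain $O(L)$, give each of the $J$ classes its own lane, with one slot in every $J$. Lane $j$ cycles through the batches of $k$ packets. It sends $12k$ random combinations of each batch and repeats each combination $8^j$ times. No delivered packet is needed for decoding. A cycle takes at most $12k\lceil F/k\rceil8^jJ\le192JF/p$ slots, and the argument above gives $\rho\le576J$.

To obtain $O(F/K)$, cut the file into $B=\lceil F/K\rceil$ batches of at most $K$ packets. In each slot, send a random combination of a uniformly chosen batch. A slot increases the rank of a receiver's current batch with probability at least $p/(2B)$, so $\rho\le2B$.

Choosing the best applicable scheme proves Theorem 1(a).

## IV. Optimality

We prove parts (b) and (c) of Theorem 1 together, and refer to them as cases (b) and (c). We first choose a finite set of test receivers. Next we define a potential, the entropy per sampled slot, which lies in $[0,1]$ and decreases on average from weaker to stronger classes. Finally we show that if all test receivers were fast, the potential would decrease by more than 1.

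### A. Test receivers and windows

The symbols $m,M,J$ and the classes, groups and zones are defined afresh here. Let $\beta$ be the minimum appearing in the bound to be proved. Since $\rho\ge1$, we may assume that $\beta$ exceeds a large absolute constant. Let $m$ be the largest power of 64 with $m\le2^{-12}\beta$, and put
$$M=64m=64^r,\qquad\rho_0=m/10^5\ge1.$$
We have $M\le L/64$ and $F\ge\Gamma=e^{L-1}$, and $L$ is large. Hence $2^MM^{12}/F$ is smaller than any prescribed constant. We will show that some test receiver has slowdown greater than $\rho_0$, which proves the bound.

*Zones.* Let $f=\lfloor F/M\rfloor\ge F/(2M)$. Zone $z\in\{1,\dots,M\}$ consists of the packets $(z-1)f+1,\dots,zf$. We write $W(z)$ for its contents, and $W(\mathcal C)$ for the contents of a set $\mathcal C$ of zones.

*Classes.* For retaining receivers we use $J=m^2$ classes, forming $m$ groups of $m$ consecutive classes. For discarding receivers we use $J=m$ classes, forming one group. Let $D$ be the least multiple of $M^4$ that is at least $16\rho_0F$, so $D\le17\rho_0F$.

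Class $j$ has an exponent $e_j$ and a *window length* $\lambda_j$, defined as follows.

* In case (b), $e_j=j-1$ and $\lambda_j=64^{j-1}D/M$.
* In case (c), write $j-1=ur+v$ with $0\le v<r$. Then $e_j=5ru+v$ and $\lambda_j=M^{5u-4}D$. The classes with the same $u$ form a *run* and share a window length.

In both cases put
$$D_j=64^{e_j}D,\qquad\theta_j=64^{-e_j},\qquad p_j=1-e^{-\theta_j}.$$
Since $e_j\le5J\le5\cdot2^{-12}L$, we have $p_j\ge\theta_j/2\ge1/\Gamma$.

For each $j$, cut the slots $1,\dots,D_J$ into *periods* of length $D_j$ and into *windows* of length $\lambda_j$. A period contains $n_j=D_j/\lambda_j$ windows. In case (b), $n_j=M$. In case (c), $M^4\le n_j\le M^5$. For $j<J$, each window of class $j$ lies in one window of class $j+1$, its *parent*. We regard windows of different classes as distinct even when they consist of the same slots.

One test receiver with parameter $p_j$ arrives at the start of each period of class $j$. Suppose, for a contradiction, that every test receiver has slowdown at most $\rho_0$. Then $\mathbb E[T]\le2\rho_0F/\theta_j\le D_j/8$. Each test receiver therefore finishes within its period with probability at least $7/8$.

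Finally, define
$$\eta_j=\frac{fM}{32n_j}\ge\frac{F}{64n_j}\ge K.\tag{2}$$
The last inequality follows from $m\le2^{-12}F/K$ in case (b), and from $m\le2^{-12}(F/K)^{1/5}$ in case (c).

### B. The potential

Fix the seed. A *sample* of a window $\omega$ of class $j$ is a random set that contains each slot of $\omega$ independently with probability $p_j$. Entropies are always computed for fixed sets of slots, and $\mathbb E$ averages over these sets.

We attach to $\omega$ a further random set $R$ of slots. In case (b), $R$ is empty. In case (c), consider each run weaker than the run of $j$, take its strongest class, and draw an independent sample of the window of that class containing $\omega$. Let $R$ be the union of these samples.

A window of a weaker run is a union of periods of class $j$. So $R$ has the same distribution for all windows in one period. Each of the samples has mean size at most $D/M^4$. Hence, in both cases,
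$$\mathbb E|R|\le JD/M^4\le f/4.\tag{3}$$

Let $S$ be a sample of $\omega$, independent of $R$. For a set $\mathcal C$ of zones define
$$g(\omega,\mathcal C)=\frac{\mathbb E\,H\big(X_S\mid X_R,W(\mathcal C)\big)}{\theta_j\lambda_j}.$$
Since $p_j\le\theta_j$, this number lies in $[0,1]$. It does not increase when $\mathcal C$ grows.

**Lemma 2.** *For every $\mathcal C$ and every window $\omega$ of class $j+1$, the value $g(\omega,\mathcal C)$ is at least the average of $g(\omega',\mathcal C)$ over the children $\omega'$ of $\omega$.*

*Proof.* For a nonnegative vector $x$, let $S(x)$ contain each slot $t$ independently with probability $1-e^{-x_t}$. With $R$ the set attached to $\omega$, put
$$\phi(x)=\mathbb E\,H\big(X_{S(x)}\mid X_R,W(\mathcal C)\big).$$
Write $Y=(X_{S(x)},X_R,W(\mathcal C))$. Differentiation gives
$$\partial_t\phi=\mathbb E\,H(X_t\mid Y),\qquad\partial_t\partial_{t'}\phi=-\mathbb E\,I(X_t;X_{t'}\mid Y),\tag{4}$$
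including when $t=t'$. Thus $\psi(\theta)=\phi(\theta\mathbf 1_\omega)$ is concave, and $\psi(0)=0$. There are three situations.

*1) Case (b).* We follow the argument of [15]. For a linear code, $I(X_t;X_{t'}\mid Y)$ is 1 if the two coefficient vectors are nonzero and parallel modulo the span of those in $Y$. Otherwise it is 0. This matrix consists of disjoint all-ones diagonal blocks and zeros, so it is positive semidefinite. By (4), $\phi$ is concave.

The vector $\theta_{j+1}\mathbf 1_\omega$ is the average of $\theta_j\mathbf 1_{\omega'}$ over the 64 children, and $\theta_{j+1}\lambda_{j+1}=\theta_j\lambda_j$. Jensen's inequality gives the claim.

*2) Case (c), with $j$ and $j+1$ in the same run.* The only child has the same slots and the same $R$ as $\omega$. The claim holds because $\psi(\theta)/\theta$ is nonincreasing.

*3) Case (c), with $j$ and $j+1$ in different runs.* Now $j+1$ is the strongest class of its run. The set attached to each child is therefore distributed as $R'=R\cup S$, where $S$ is a sample of $\omega$. From $\psi(\theta)/\theta\ge\psi'(\theta)$ and (4),
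$$g(\omega,\mathcal C)\ge\frac1{\lambda_{j+1}}\sum_{t\in\omega}\mathbb E\,H\big(X_t\mid X_{R'},W(\mathcal C)\big).$$
By subadditivity of entropy, $g(\omega',\mathcal C)$ is at most the average of the same summands over $t\in\omega'$. ∎

### C. Crossing a zone

We call $\mathcal C$ *admissible* for zone $z$ if $z\notin\mathcal C$ and, for retaining receivers, $\mathcal C$ contains all zones before $z$. This is where the two kinds of receivers differ.

For a window $\omega$ of class $j$ and a fixed set $S\subseteq\omega$, define
$$i_\omega(S,z,\mathcal C)=\mathbb E_R\,I\big(W(z);X_S\mid X_R,W(\mathcal C)\big).$$
Its mean over a sample $S$ is
$$A(\omega,z,\mathcal C)=\theta_j\lambda_j\big[g(\omega,\mathcal C)-g(\omega,\mathcal C\cup\{z\})\big].\tag{5}$$

For a test receiver of class $j$, let $S_\omega$ be its set of ON slots in $\omega$. We call the receiver *typical* if
$$i_\omega(S_\omega,z,\mathcal C)\le A(\omega,z,\mathcal C)+\eta_j$$
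for every window $\omega$ of its period, every $z$ and every $\mathcal C$. We call it *good* if it is typical and finishes within its period.

Adding one slot to $S$ changes $i_\omega$ by at most 1. By the Efron–Stein inequality, the variance of $i_\omega$ is at most $p_j\lambda_j\le D/n_j$. There are at most $n_jM2^M$ triples $(\omega,z,\mathcal C)$. By Chebyshev's inequality and (2), for every value of the seed,
$$\Pr(\text{not typical})\le\frac{M2^MD}{\eta_j^2}=O\Big(\frac{2^MM^{12}}{F}\Big)\le\frac18.\tag{6}$$

Every test receiver is thus good with probability at least $3/4$. We will use only that this probability is at least $1/2$. By linearity of expectation, we can fix the seed and all ON/OFF patterns so that
$$\sum_{j=1}^J(\text{fraction of the test receivers of class }j\text{ that are good})\ge J/2.\tag{7}$$
All delivery times are now fixed, and the file is still uniformly distributed.

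For a good receiver of class $j$ and a zone $z$, let $\mathcal I_z$ be the set of consecutive windows from the one in which it delivers the first packet of the zone to the one in which it delivers the last. Since delivery is in order,
$$\sum_z|\mathcal I_z|\le n_j+M\le2n_j.$$
At least $M/2$ zones therefore satisfy $|\mathcal I_z|\le4n_j/M$. We call such an $\mathcal I_z$ a *crossing* of zone $z$. It lasts at most $4D_j/M$ slots.

**Lemma 3.** *Let $\mathcal I$ be a crossing of zone $z$. For each $\omega\in\mathcal I$, let $\mathcal C_\omega$ be admissible for $z$. Then*
$$\sum_{\omega\in\mathcal I}A(\omega,z,\mathcal C_\omega)\ge f/2.$$

*Proof.* Let $V_\omega$ be the packets of zone $z$ delivered during $\omega$, and let $U_\omega$ be those delivered earlier. Let $W^*$ be the contents of all other zones. By admissibility, $V_\omega$ is a function of $X_{S_\omega}$, $U_\omega$, $W(\mathcal C_\omega)$ and the buffer at the start of $\omega$. The buffer has entropy at most $K$. So for any fixed $R$,
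$$\begin{aligned}
H(V_\omega\mid U_\omega,X_R,W^*)&\le H\big(V_\omega\mid U_\omega,X_R,W(\mathcal C_\omega)\big)\\
&\le K+I\big(V_\omega;X_{S_\omega}\mid U_\omega,X_R,W(\mathcal C_\omega)\big)\\
&\le K+I\big(W(z);X_{S_\omega}\mid X_R,W(\mathcal C_\omega)\big).
\end{aligned}$$
By the chain rule, the left sides add up to $H(W(z)\mid X_R,W^*)\ge f-|R|$.

Now average over $R$, whose distribution is the same throughout the period. Typicality, (2) and (3) give
$$\frac{3f}4\le\sum_{\omega\in\mathcal I}A(\omega,z,\mathcal C_\omega)+\frac{4n_j}{M}\cdot2\eta_j.$$
The last term equals $f/4$. ∎

Next we select crossings that cannot share their slots. Give a crossing of class $j$ the *weight* $D_j/D_J$, which is the reciprocal of the number of test receivers in that class.

**Lemma 4.** *There is a family of crossings of total weight at least $m^2/16$ with the following property. If two of them belong to different classes and overlap in time, then their zones differ. For retaining receivers, moreover, the weaker class has the earlier zone.*

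*Proof.* By (7), all crossings together have weight at least $JM/4$. Delete every crossing that overlaps a crossing of the same zone by a weaker class of the same group.

Fix a zone and two classes $j<j'$ of one group. Class $j'$ has at most $D_J/D_{j'}$ crossings of this zone. Each of them meets periods of class $j$ of total length at most $4D_{j'}/M+2D_j$. Each such period contains at most one crossing of this zone by class $j$. The weight deleted on account of $j'$ is therefore at most $4/M+2\cdot64^{j-j'}$.

Summing over $j'$, the weight deleted for one class and one zone is at most $4m/M+2/63<1/8$. Thus weight at least $JM/8$ survives.

For discarding receivers there is only one group, and we keep all survivors. Their weight is at least $8m^2$.

For retaining receivers, sort the survivors by the value of $z+a$, where $z$ is the zone and $a$ is the index of the group. There are fewer than $2M$ values, so one of them carries weight at least $J/16=m^2/16$. Keep the crossings with that value. Two kept crossings of different classes in the same group have the same zone, so they do not overlap. For kept crossings of different groups, the weaker group has the larger $a$ and hence the smaller $z$. ∎

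The policy of Section III shares slots along the lines on which $z-a$ is constant. The converse finds its obstruction along the lines on which $z+a$ is constant.

### D. Proof of Theorem 1(b) and (c)

Mark a window with $z$ if it belongs to a selected crossing of zone $z$. We assign two sets of zones $\mathcal C^-(\omega)\subseteq\mathcal C^+(\omega)$ to every window, working from class $J$ down to class 1. For class $J$ let $\mathcal C^-(\omega)=\emptyset$. For the other classes let $\mathcal C^-(\omega)$ be the set $\mathcal C^+$ of the parent. If $\omega$ has no mark, let $\mathcal C^+(\omega)=\mathcal C^-(\omega)$. Otherwise proceed as follows.

* *Discarding receivers.* Add the marks of $\omega$ to $\mathcal C^-(\omega)$ one at a time. By Lemma 4, none of them is already present.
* *Retaining receivers.* The window has a single mark $z$, because the group of its class determines the selected zone. By Lemma 4, $\mathcal C^-(\omega)\subseteq\{1,\dots,z-1\}$. First enlarge the set to $\{1,\dots,z-1\}$, and then add $z$.

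In both cases each mark $z$ is added to a set $\mathcal C_{\omega,z}$ that is admissible for it. By (5) and the monotonicity of $g$, every window of class $j$ satisfies
$$g(\omega,\mathcal C^-(\omega))-g(\omega,\mathcal C^+(\omega))\ge\frac1{\theta_j\lambda_j}\sum_{z\text{ a mark of }\omega}A(\omega,z,\mathcal C_{\omega,z}).\tag{8}$$

Let $G_j^\pm$ be the average of $g(\omega,\mathcal C^\pm(\omega))$ over the $D_J/\lambda_j$ windows of class $j$. Lemma 2 gives $G_j^-\le G_{j+1}^+$. Since $G_J^-\le1$ and $G_1^+\ge0$,
$$\sum_{j=1}^J(G_j^--G_j^+)\le1.$$

By (8) and Lemma 3, each selected crossing of class $j$ contributes at least
$$\frac{f}{2\theta_jD_J}=\frac f{2D}\cdot\frac{D_j}{D_J}$$
to this sum. This is $f/(2D)$ times its weight. Lemma 4 now gives
$$1\ge\frac f{2D}\cdot\frac{m^2}{16}\ge\frac{F/(128m)}{34\rho_0F}\cdot\frac{m^2}{16}=\frac{10^5}{69632}>1.$$
This contradiction shows that $\rho>\rho_0=\Omega(\beta)$. ∎

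### E. Proof of Theorem 2

If $\beta$ is bounded by an absolute constant, one receiver with $p=1$ suffices. Otherwise, replace every test receiver by $N_0=\lceil8D_J\ln|\mathcal H|\rceil$ copies with independent channels. Since $\Gamma\le F$, this population has size polynomial in $F$ and $\ln|\mathcal H|$. Suppose that all its receivers have slowdown at most $\rho_0$.

Let $Q$ consist of the seed and the first $D_J$ headers. Let $E_1,\dots,E_{N_0}$ be the ON/OFF patterns of the copies of one test receiver during its period. These patterns are independent of each other and of the seed. Hence, in nats,
$$\sum_{s=1}^{N_0}I(Q;E_s)\le I(Q;E_1,\dots,E_{N_0})\le D_J\ln|\mathcal H|.$$
Choose a copy with $I(Q;E_s)\le1/8$. By Pinsker's inequality, the law of $(Q,E_s)$ is within total variation distance $1/4$ of the product of its marginals.

The value of $Q$ fixes the code, so (6) holds under the product law. The chosen copy is therefore typical with probability at least $5/8$, and good with probability at least $1/2$.

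Choose such a copy for every test receiver. Then (7) holds for some realization of $Q$ and of the patterns. These variables are jointly independent of the file, so the rest of the proof applies with $Q$ in place of the seed. The argument is unaffected by the presence of further receivers. The union of the populations for cases (b) and (c) therefore serves for both statements. ∎

## V. Conclusions

We determined the order of the optimal slowdown for in-order receivers with arbitrary arrival times and channel qualities in $[1/\Gamma,1]$. For $\Gamma\le F$ and $4\ln(2F)+2\le K\le F/L^5$, over all codes in our model, it is $\Theta(L)$ for discarding receivers and $\Theta(\sqrt L)$ for retaining receivers. Within this range, a larger buffer improves the optimum by at most a constant factor. So does knowledge of the channel states, when the population is large. Coding across batches, combined with access to delivered packets, improves it by a factor of order $\sqrt L$.

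The results concern orders of growth. We have not optimized the constants, and we make no claim of a gain at moderate values of $\Gamma$. The leading constants remain open. So does the question whether vector or nonlinear codes can beat the scalar linear bound when $K>F/\ell^5$.
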